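\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{No Choice of Measurement Matrix Lets Basis Pursuit\\
Match the Group LASSO on Many Long Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every group decomposable norm, including the $\ell_1$-norm, is a convex
relaxation of group sparsity.
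In this paper we ask whether these norms become equally good once each is
paired with a measurement matrix designed for it.
We show that they do not.
Consider a vector in $\R^n$ supported on many long groups of total size $k$.
To leading order, the Group LASSO recovers it from $2k-k^2/n$ Gaussian
measurements.
We prove that no decomposable norm does better with any random matrix, and
that basis pursuit does worse by a constant factor with every random matrix,
provided $k/n$ stays away from one.
The same loss occurs for the sparse group LASSO, and for the $\ell_p$-norm
on the groups whenever $p\neq2$.
As $k/n\to1$ we determine the loss exactly: basis pursuit can save a fraction
$2/\pi$ of the measurements that the Group LASSO saves, and no more.
For the group robust null space property we prove a lower bound for the
$\ell_1$-norm that exceeds the Welch-type bound by an asymptotic factor of
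$\pi/2$, which is best possible.
In contrast, when only one group is active, there are explicit matrices for
which the $\ell_1$-norm is asymptotically as good as any decomposable norm.
\end{abstract}

\section{Introduction}

In group sparse recovery, a vector whose nonzero components fill a few groups
of a known partition is reconstructed from a small number of linear
measurements.
The usual decoder is the Group LASSO, which minimizes the sum of the Euclidean
norms of the groups.
Ranjan and Vidyasagar \cite{RV} observed that \emph{every} sum of norms over
the groups is a convex relaxation of the number of active groups.
They proposed plain $\ell_1$-norm minimization, or basis pursuit, as an
alternative, and remarked that the literature had not shown a clear advantage
for the Group LASSO in the estimation of a single vector.

A comparison under Gaussian measurements does not settle this matter, because
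then neither basis pursuit nor the matrix knows the partition.
A designed matrix can supply the information that the decoder lacks.
We therefore ask: \emph{if each norm is used with the matrix that suits it
best, can basis pursuit do as well as the Group LASSO?}
In brief, our answers are as follows.
\begin{itemize}
\item For the recovery of a single vector with many long active groups, it
cannot.
The Group LASSO with a Gaussian matrix is optimal to leading order among all
decomposable norms and all distributions of the matrix.
Basis pursuit falls short of this optimum under every distribution, and so
does every $\ell_p$-norm on the groups other than the Euclidean norm.
When nearly all groups are active, we find the exact size of the gap for
basis pursuit.
\item For the group robust null space property of \cite{RV}, the answer
depends on the number of active groups.
With one active group, basis pursuit can asymptotically match the best
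decomposable norm.
With two or more it cannot, once the null space constant is small.
With many active groups, its lower bound is larger by a factor of $\pi/2$.
\end{itemize}

\section{Group Sparsity}

\subsection{Summary of Definitions}

The set $[n]$ is partitioned into $g\geq2$ groups $G_1,\ldots,G_g$ of size $d$.
We write $x_j\in\R^d$ for the part of $x$ in $G_j$, and $|x|$ for the Euclidean
norm.
For $L\subseteq[g]$, let $G_L=\bigcup_{j\in L}G_j$, let $\Pi_L$ be the
coordinate projection onto $G_L$, and let $x_L=\Pi_Lx$.
Fix $1\leq l<g$ and put
\[
k=ld,\qquad \beta=\frac kn=\frac lg,\qquad
M=2k-\frac{k^2}{n}=n-\frac{(n-k)^2}{n}.
\]
A vector is \textbf{group $k$-sparse} if at most $l$ of its groups are nonzero.
A norm is \textbf{group decomposable} if $\nm x=\sum_j\nm{x_j}_{(j)}$ for some
norms $\nm\cdot_{(j)}$ on $\R^d$, which we call the inner norms.
Euclidean inner norms give the Group LASSO \cite{YL}, and $\ell_1$ inner norms
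give basis pursuit.

\begin{definition}\label{def:single}
Fix a group decomposable norm.
A random matrix $A\in\R^{m\times n}$ achieves \textbf{single-vector recovery}
with failure probability $\theta\in(0,1)$ if each group $k$-sparse $x$ is,
with probability at least $1-\theta$, the unique minimizer of $\nm z$ subject
to $Az=Ax$.
\end{definition}

The distribution of $A$ is arbitrary.
It may depend on the partition and on the norm, and it may be concentrated on
one matrix.

\begin{definition}\label{def:nsc}
A matrix $A$ has \textbf{null space constant} $\rho$ for a group decomposable
norm if $\nm{h_L}\leq\rho\nm{h_{L^c}}$ whenever $Ah=0$ and $|L|\leq l$.
\end{definition}

The group robust null space property (GRNSP) of \cite{RV} with constants
$\rho,\tau$ implies that $A$ has null space constant $\rho$ for the
$\ell_1$-norm.
If $\rho<1$, then all group $k$-sparse vectors are recovered.
For any other $x$, the error is at most $2(1+\rho)/(1-\rho)$ times the distance
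from $x$ to the group $k$-sparse vectors, both measured in the norm being
minimized.

\subsection{Literature Review}

For Gaussian matrices the number of measurements is known precisely.
The threshold for basis pursuit is due to Donoho and Tanner \cite{Don,DT}, and
does not depend on the groups.
The threshold for the Group LASSO was studied in \cite{SPH,Sto1,Sto2,CR,DJM},
and for long groups it approaches $M$.
The next proposition collects the consequences that we use as benchmarks.
It is not new, but a short derivation is given in Section \ref{ssec:gauss}.

\begin{proposition}\label{prop:gauss}
Let $A$ have independent standard Gaussian entries.
Put $\Lambda=\ln(en/k)$ and $u=1+\sqrt{2\ln(1/\theta)}$.
\begin{enumerate}
\item[(a)] The Group LASSO achieves single-vector recovery with failure
probability $\theta$ if $\sqrt m\geq\sqrt M+3\sqrt{l\Lambda}+u$.
\item[(b)] Basis pursuit does so if
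$\sqrt m\geq\big(n-\frac2\pi(n-k)^2/n\big)^{1/2}+u$.
\item[(c)] If $0<\rho\leq1$ and
$\sqrt m\geq(1+1/\rho)\sqrt k+4\rho^{-1}\sqrt{l\Lambda}+u$, then with
probability at least $1-\theta$ the matrix $A$ has null space constant $\rho$
for the Group LASSO norm.
\end{enumerate}
\end{proposition}

We call the groups \textbf{long} if $d/\Lambda\to\infty$.
In that case the terms containing $\Lambda$ are of lower order.

Sharp limits on whole classes of convex decoders are known for Gaussian
matrices \cite{CM} and for rotationally invariant ones \cite{TYR}.
Regularizers are compared in \cite{TGV} through their descent cones and the
restricted isometry constants they require.
These results do not bound what a designed matrix can achieve.
Design is known to matter for other decoders: see \cite{KMSSZ} for message
passing, and \cite{IR} for matrices adapted to a block structure.

For arbitrary matrices, the known bounds concern the order of growth.
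Recovery of \emph{all} group $k$-sparse vectors by the Group LASSO needs
$m\geq c(k+l\Lambda)$ \cite{ADR}, and so does stable recovery by any decoder
\cite{DU}.
For long groups these bounds reduce to $m\geq ck$, and cannot distinguish one
norm from another.
In the setting of Definition \ref{def:single}, we are not aware of a published
bound for arbitrary distributions beyond the count of $k$ unknowns.

\subsection{Our Contributions}

We prove lower bounds that hold for every matrix, and that are accurate enough
to be compared with the leading terms in Proposition \ref{prop:gauss}.
Section \ref{sec:one} treats single-vector recovery, and Section \ref{sec:two}
treats the null space constant.
The results are discussed in Section \ref{sec:disc} and evaluated numerically
in Section \ref{sec:num}.
All proofs are in Section \ref{sec:proofs}.

\section{Main Results -- I: Recovery of a Single Vector}\label{sec:one}

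\subsection{A Bound for All Decomposable Norms}

We first identify the best performance that any relaxation can have.

\begin{theorem}\label{thm:all}
If a random matrix achieves single-vector recovery with failure probability
$\theta$ for some group decomposable norm, then
\[
m\geq M-d-5\sqrt\theta\,k .
\]
\end{theorem}

Thus $m\geq(1-o(1))M$ as $l\to\infty$ and $\theta\to0$.
By Proposition \ref{prop:gauss}(a), the Group LASSO attains this value for
long groups, provided $\ln(1/\theta)=o(k)$.

\subsection{Norms That Cannot Attain the Bound}

Our main theorem applies to norms whose longest dual vectors are close to
having only three distinct entries.

\begin{definition}\label{def:quant}
A norm on $\R^d$ is \textbf{$\kappa$-quantized} if, after a linear change of
coordinates, its dual unit ball $\B$ has the following two properties for some
$s>0$.
\begin{enumerate}
\item[(i)] There is a random vector $\xi\in\B\cap\{0,\pm s\}^d$ with
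$\E\xi\xi^T=I$, whose law is invariant under sign changes of the coordinates.
\item[(ii)] Every $v\in\B$ satisfies
$\sum_{a=1}^d\dist(v_a,\{0,\pm s\})^2\leq\kappa(d-|v|^2)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ex}
The $\ell_1$-norm is $1$-quantized.
For each $p\in[1,\infty]$ with $p\neq2$, the $\ell_p$-norm is
$\kappa_p$-quantized, where $\kappa_p$ does not depend on $d$.
For $0<\mu\leq1$, the norm $\mu\nm x_1+(1-\mu)\sqrt d\,|x|$ of the sparse group
LASSO \cite{SFHT} is $(2/\mu)$-quantized.
\end{lemma}

\begin{theorem}\label{thm:gap}
For every $\kappa>0$ and $\beta_0<1$ there is a constant $c>0$ with the
following property.
Suppose all groups carry the same $\kappa$-quantized norm, and that
$l\geq1/c$ and $k/n\leq\beta_0$.
If a random matrix achieves single-vector recovery with failure probability
$\theta\leq c$, then
\[
m\geq(1+c)M .
\]
\end{theorem}

The constant $c$ does not depend on the group size, on the number of groups,
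or on the distribution of the matrix.
In particular, the Euclidean norm is the only $\ell_p$-norm that attains the
bound of Theorem \ref{thm:all}.

\subsection{The Exact Gap When Most Groups Are Active}

When $k/n$ is close to one, the relevant quantity is the number $n-m$ of
measurements saved.
For the Group LASSO on long groups it is asymptotically $(n-k)^2/n$.

\begin{theorem}\label{thm:dense}
There is an absolute constant $C$ with the following property.
Suppose $\theta\leq0.01$ and $\beta\geq0.99$.
If a random matrix achieves single-vector recovery with failure probability
$\theta$ for the $\ell_1$-norm, then
\[
n-m\leq\Big(\frac2\pi+C\sqrt\theta+C\sqrt{1-\beta}\Big)\frac{(n-k)^2}{n}.
\]
\end{theorem}

By Proposition \ref{prop:gauss}(b), the constant $2/\pi$ is best possible.
Theorems \ref{thm:gap} and \ref{thm:dense} together cover all sparsity levels.

\begin{corollary}\label{cor}
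There is an absolute constant $c>0$ such that, if $l\geq1/c$ and
$\theta\leq c$, then single-vector recovery by basis pursuit requires
$m\geq M+ck(1-k/n)^2$.
\end{corollary}

\section{Main Results -- II: Group Robust Null Space Property}\label{sec:two}

The bounds in this section have explicit constants.

\begin{theorem}\label{thm:nsp}
Suppose $A\in\R^{m\times n}$ has null space constant $\rho$ for a group
decomposable norm.
Then
\begin{equation}\label{eq:welch}
m\geq\frac{\lambda n}{\lambda+\rho^2(g-1)}
\end{equation}
with $\lambda=l$.
If the norm is the $\ell_1$-norm and $l\geq2$, then \eqref{eq:welch} holds with
\[
\lambda=\max\Big\{1.1\,l,\ \frac\pi2\Big(l-\frac54\Big)\Big\}.
\]
The factor $\pi/2$ cannot be replaced by a larger constant.
\end{theorem}

Fix $\rho$, and let $l\to\infty$ and $k/n\to0$ with long groups.
Then the GRNSP requires $(\pi/2-o(1))k/\rho^2$ measurements.
The Group LASSO reaches the same null space constant with
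$((1+\rho)^2+o(1))k/\rho^2$ measurements, which is fewer for every
$\rho\leq1/4$.
For a fixed $l\geq2$, the same comparison favors the Group LASSO whenever
$\rho\leq0.04$.
The case $l=1$ is a real exception.

\begin{theorem}\label{thm:tie}
Let $r\geq2$ be an integer and let $d=r^{g-2}$.
There is a matrix with entries in $\{0,1\}$ and $m=r^2d$ rows such that
\begin{equation}\label{eq:tie}
r\nm{h_j}_1\leq\sum_{i\neq j}\nm{h_i}_1+\nm{Ah}_1
\qquad\text{for all }h\in\R^n,\ j\in[g].
\end{equation}
For $l=1$ it therefore has null space constant $1/r$ for the $\ell_1$-norm.
Any matrix with this constant, for any group decomposable norm, has at least
$r^2d\cdot g/(g-1+r^2)$ rows.
\end{theorem}

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{Group Sparsity}

Theorem \ref{thm:tie} shows that a designed matrix can make basis pursuit
exploit the groups.
Indeed, with $r=2l$, inequality \eqref{eq:tie} gives
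$\nm{h_L}_1\leq\frac{l}{2l+1}\nm h_1$ on the null space.
So for very long groups, basis pursuit recovers all group $k$-sparse vectors
from $4lk$ measurements, however large $n/k$ may be.
The familiar factor $\ln(n/k)$ therefore cannot be relied on to separate the
two decoders.

The separation has a different cause.
We show that if $m$ is close to $M$, then a typical entry of a dual certificate
is essentially a sum of independent terms, none of them large, as it would be
for a Gaussian matrix.
A large term would reveal so much about that entry that the remaining
dimensions of the row space would be spread unevenly over the coordinates,
and this wastes measurements.
At the same time, the certificate must have nearly the largest Euclidean length
that the dual ball allows.
For the $\ell_1$-norm this forces its entries to be near $\pm1$.
The two requirements are incompatible.

Several ingredients are borrowed.
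The leave-one-out resolvent computation in Section \ref{ssec:trace} is standard
in random matrix theory.
Inequality \eqref{eq:welch} with $\lambda=l$ is a group version of the Welch
bound \cite{Wel}; see \cite{HZG} for related bounds on random subsets of a
frame.
Lemma \ref{lem:rad} below is an elementary relative of the theorem of Friedgut,
Kalai and Naor \cite{FKN}.
The matrix in Theorem \ref{thm:tie} is a hypergraph variant of the lattice
construction of graphs with large induced matchings in \cite{FLNRRS}.

\subsection{Conventional Sparsity}

Our lower bounds hold for every $d$, including $d=1$.
Corollary \ref{cor} then says that, for $1\ll k\ll n$, basis pursuit needs at
least $(2+c-o(1))k$ measurements to recover a fixed $k$-sparse vector with high
probability, whatever the distribution of the matrix.
Theorem \ref{thm:dense} says that the weak Donoho--Tanner threshold is optimal
among all distributions, to leading order in $n-m$, as $k/n\to1$.

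\section{Numerical Example}\label{sec:num}

We take $l=100$ and $g=10^7$.
Table \ref{tab} compares the lower bound of Theorem \ref{thm:nsp} for basis
pursuit, which is valid for every $d$, with the limit as $d\to\infty$ of the
upper bound in Proposition \ref{prop:gauss}(c).
At $\rho=0.05$, the best matrix for basis pursuit has over 39\% more rows than
a Gaussian matrix for the Group LASSO.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\rho$ & Necessary for basis pursuit & Sufficient for the Group LASSO\\
\hline
0.20 & 38.7 & 36\\
0.10 & 154.8 & 121\\
0.05 & 616.6 & 441\\
\hline
\end{tabular}
\caption{Values of $m/k$ for null space constant $\rho$.}
\label{tab}
\end{table}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Dual Certificates}\label{ssec:cert}

Let $\B_j$ be the dual unit ball of $\nm\cdot_{(j)}$.
By John's theorem \cite{Ball}, there are coordinates on $G_j$ and a finitely
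supported symmetric random vector $\xi_j\in\B_j$ such that
\begin{equation}\label{eq:john}
|v|^2\leq d\quad\text{for all }v\in\B_j,\qquad \E\xi_j\xi_j^T=I .
\end{equation}
These conditions force $|\xi_j|^2=d$.
Changing coordinates within the groups does not affect $m$, so we assume
\eqref{eq:john} throughout.
For a quantized norm we use the coordinates and the random vector of Definition
\ref{def:quant}, which satisfy \eqref{eq:john}.
For the $\ell_1$-norm, $\xi_j$ is a vector of independent uniform signs.

Let $\xi=(\xi_1,\ldots,\xi_g)$ have independent groups.
Let $j_1,\ldots,j_g$ be an independent uniformly random ordering of $[g]$, and
put $L_r=\{j_1,\ldots,j_r\}$.

Let $Y$ be the row space of $A$.
The vector $\xi_L$ is a minimizer of $\nm z$ subject to $Az=A\xi_L$ if and only
if $Y$ contains a subgradient of the norm at $\xi_L$.
By \eqref{eq:john}, the only maximizer of $\ip v{\xi_j}$ over $\B_j$ is
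$v=\xi_j$.
So the condition is that some $v\in Y$ satisfies
\begin{equation}\label{eq:cert}
v_j=\xi_j\quad(j\in L),\qquad v_j\in\B_j\quad(j\in[g]).
\end{equation}
We call such a $v$ a certificate.
A certificate for $L$ is also one for every subset of $L$.

Suppose single-vector recovery holds with failure probability $\theta$.
By averaging, we can fix one matrix $A$ such that a certificate for $L_l$ exists
with probability at least $1-\theta$.
The same is then true for $L_r$ whenever $r\leq l$.
For each pair $(L,\xi_L)$, let $v$ be a certificate if one exists, and let
$v=0$ otherwise.
For $L=L_r$ we obtain
\begin{equation}\label{eq:basic}
|v|^2\leq n,\qquad \E|v_L-\xi_L|^2\leq\theta rd,\qquad
\E\ip v{\xi_L}\geq(1-\theta)rd .
\end{equation}

\subsection{A Trace Inequality}\label{ssec:trace}

Let the columns of $F$ be a basis of $Y$, and define
\[
t=\frac1{\beta\sqrt\theta},\qquad W^L=I+t\Pi_L,\qquad
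K^L=F(F^TW^LF)^{-1}F^T .
\]
The matrix $K^L$ is a regularized version of the orthogonal projection onto
$\{y\in Y:y_L=0\}$.
Dropping the superscript, we have
\begin{equation}\label{eq:K}
KWy=y\quad(y\in Y),\qquad K^2\preceq KWK=K,\qquad \tr(KW)=\dim Y\leq m .
\end{equation}
For $y\in Y$ and $e\in\R^n$ we have $\ip ye=y^TWKe$, so Schwarz' inequality
gives
\begin{equation}\label{eq:cs}
\ip ye^2\leq(y^TWy)(e^TKe).
\end{equation}

For $j\in L$, let $K_j\in\R^{n\times d}$ consist of the columns of
$K^{L\setminus j}$ indexed by $G_j$.
Let $C_j\in\R^{d\times d}$ consist of the rows of $K_j$ indexed by $G_j$.
The Woodbury identity reads
\begin{equation}\label{eq:wood}
K^{L\setminus j}-K^L=K_j(C_j+t^{-1}I)^{-1}K_j^T .
\end{equation}
For $L=L_r$ define
\[
z=\frac1\beta\sum_{j\in L}K_j\xi_j,\qquad
\gamma_r=\frac1{\beta rd}\,\E\sum_{j\in L}\tr C_j .
\]

\begin{lemma}\label{lem:trace}
For $1\leq r\leq l$ and $L=L_r$,
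\begin{gather}
\gamma_r\leq\frac{m-(r-1)d+2\sqrt\theta\,k}{\beta\,(n-(r-1)d)},
\label{eq:gamma}\\
\E|v-z|^2\leq\E|v|^2-\frac rl(2-\gamma_r)\,n+3\sqrt\theta\,n .
\label{eq:master}
\end{gather}
\end{lemma}

\noindent\textbf{Proof:}
When $v$ is a certificate, \eqref{eq:cs} with $y=v$ and $e=\xi_L$ gives
$\xi_L^TK^L\xi_L\geq(rd)^2/(n+trd)$.
Since $n/t=\sqrt\theta\,k$, it follows that
\[
t\,\E\tr(K^L\Pi_L)\geq\frac{(1-\theta)(rd)^2}{rd+\sqrt\theta\,k}
\geq rd-2\sqrt\theta\,k .
\]
By \eqref{eq:K}, therefore, $\E\tr K^{L_r}\leq m-rd+2\sqrt\theta\,k$.
This also holds for $r=0$.
Apply it with $r-1$ in place of $r$.
Given $L_{r-1}$, the group $j_r$ is uniform among the remaining $g-r+1$ groups,
and \eqref{eq:gamma} follows.

For $j\in L$ put $V_j=\E_\xi[v\xi_j^T]$, where $\E_\xi$ denotes expectation with
$L$ fixed.
The columns of $V_j$ lie in $Y$.
Let $V_{jj}$ consist of the rows of $V_j$ indexed by $G_j$.
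The entries of $\xi$ are orthonormal random variables.
Hence
\begin{equation}\label{eq:pyth}
\E_\xi|v-z|^2=\E_\xi|v|^2-\sum_{j\in L}\nm{V_j}_F^2
+\sum_{j\in L}\nm{V_j-K_j/\beta}_F^2 ,
\end{equation}
where $\nm\cdot_F$ is the Frobenius norm.
Bessel's inequality for $v_L-\xi_L$, together with \eqref{eq:basic}, gives
\begin{equation}\label{eq:bessel}
\E\sum_{j\in L}\Big(\nm{V_{jj}-I}_F^2+\nm{\Pi_{L\setminus j}V_j}_F^2\Big)
\leq\theta rd .
\end{equation}
Since $W^{L\setminus j}\succeq I$, the identities in \eqref{eq:K} give
\begin{align*}
\nm{V_j-K_j/\beta}_F^2
&\leq\tr\big[(V_j-K_j/\beta)^TW^{L\setminus j}(V_j-K_j/\beta)\big]\\
&=\nm{V_j}_F^2+t\nm{\Pi_{L\setminus j}V_j}_F^2
-\frac2\beta\tr V_{jj}+\frac1{\beta^2}\tr C_j .
\end{align*}
Substitute this into \eqref{eq:pyth}, and note that
$\sum_j\tr V_{jj}=\E_\xi\ip v{\xi_L}$.
By \eqref{eq:basic} and \eqref{eq:bessel},
\[
\E|v-z|^2\leq\E|v|^2+t\theta rd-\frac{rd}\beta(2-2\theta-\gamma_r).
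\]
Now \eqref{eq:master} follows from $rd/\beta=nr/l$ and
$t\theta rd\leq\sqrt\theta\,n$.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:all}:}
Take $r=l$.
Since $|v|^2\leq n$, inequality \eqref{eq:master} gives
$\gamma_l\geq1-3\sqrt\theta$.
By \eqref{eq:gamma},
\[
m\geq k-d-2\sqrt\theta\,k+(1-3\sqrt\theta)\,\beta(n-k+d).
\]
The theorem follows because $k-k^2/n\leq\beta(n-k+d)\leq k$.
\halmos

\subsection{Structure of Nearly Optimal Matrices}

The next lemma is the key step.
It holds for arbitrary inner norms.

\begin{lemma}\label{lem:key}
Consider a sequence of instances of single-vector recovery with
\[
l\to\infty,\qquad\theta\to0,\qquad\beta\leq\beta_0<1,\qquad m\leq(1+o(1))M .
\]
Then one can choose $r\leq l$ so that the following holds for $L=L_r$.
There are matrices $R_j\in\R^{n\times d}$, $j\in L$, which depend on $L$ but
not on $\xi$, such that $\hat z=\sum_{j\in L}R_j\xi_j$ satisfies
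\begin{equation}\label{eq:close}
\E|v|^2=n-o(n),\qquad \E|v-\hat z|^2=o(n).
\end{equation}
Moreover, if $q_{aj}$ is the squared Euclidean norm of row $a$ of $R_j$, then
\begin{equation}\label{eq:lind}
\E\sum_{a\notin G_L}\sum_{j\in L}q_{aj}\one_{\{q_{aj}>1/16\}}=o(n).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
In Steps 1--3, $r\leq l$ is any sequence with $r/l\to1$.
A particular sequence is chosen in Step 4.

\emph{Step 1: the certificate is nearly linear.}
We have $M-k=\beta(n-k)\geq(1-\beta_0)k$.
So \eqref{eq:gamma} gives $\gamma_r\leq1+o(1)$.
Then \eqref{eq:master} and $|v|^2\leq n$ give
\[
\E|v|^2=n-o(n),\qquad\E|v-z|^2=o(n).
\]

\emph{Step 2: the matrices $C_j$ are nearly $\beta I$.}
Choose $j\in L$ uniformly, and choose $e$ uniformly from an orthonormal
eigenbasis of $C_j$.
Write the corresponding eigenvalue as $\beta T$, and put
\[
N=\beta\,(V_je)^TW^{L\setminus j}(V_je),\qquad D=e^TV_{jj}e .
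\]
By \eqref{eq:cs}, $D\leq\sqrt{TN}$.
Also $\E T=\gamma_r\leq1+o(1)$.
Bessel's inequality gives $\sum_j\nm{V_j}_F^2\leq n$, so \eqref{eq:bessel}
implies that $\E N\leq l/r+\sqrt\theta$ and $\E(D-1)^2\leq\theta$.
Consequently
\[
T+N-2D=(\sqrt T-\sqrt N)^2+2(\sqrt{TN}-D)
\]
has expectation $o(1)$.
Both terms on the right are nonnegative, so each tends to zero in mean.
The second term shows that $\E|\sqrt{TN}-1|\to0$.
The first term and Schwarz' inequality show that $\E|T-\sqrt{TN}|\to0$.
Therefore
\begin{equation}\label{eq:flat}
\E|T-1|\to0 .
\end{equation}

\emph{Step 3: truncation.}
Let $P_j$ be the spectral projection of $C_j$ for the interval $[0,2\beta]$,
and define $R_j=K_jP_j/\beta$.
By \eqref{eq:K}, $K_j^TK_j\preceq C_j$.
Hence
\[
\E|z-\hat z|^2\leq\frac1{\beta^2}\,\E\sum_{j\in L}\tr\big(C_j(I-P_j)\big)
=\frac{nr}l\,\E\big[T\one_{\{T>2\}}\big]=o(n).
\]
Together with Step 1, this proves \eqref{eq:close}.

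\emph{Step 4: large rows are rare.}
Choose a coordinate $a$ uniformly from $G_{j_l}$.
For $0\leq r\leq l-1$, put $\tau_r=K^{L_r}_{aa}/\beta$.
For $1\leq r\leq l-1$, let $q_r$ be the value of $q_{aj}$ for $L=L_r$ and
$j=j_r$.
Since $t^{-1}\leq\beta$, we have $(C_j+t^{-1}I)^{-1}\succeq P_j/(3\beta)$.
So \eqref{eq:wood} gives
\begin{equation}\label{eq:drop}
\tau_{r-1}-\tau_r\geq q_r/3 .
\end{equation}
In particular, the nonnegative sequence $\tau_r$ is nonincreasing.
Given $L_{r-1}$ and $a$, the group $j_r$ is uniform among $g-r$ groups.
Using $K^2\preceq K$ once more, we get
\begin{equation}\label{eq:rate}
\E[q_r\mid L_{r-1},a]\leq\frac{\tau_{r-1}}{\beta(g-r)}
\leq\frac{\tau_{r-1}}{(1-\beta_0)\,l}.
\end{equation}

The sum of the absolute diagonal entries of a symmetric matrix is at most the
sum of its absolute eigenvalues.
Also, $j_l$ is uniform outside $L_{r-1}$.
Applying these facts to $C_j/\beta-I$, we deduce from \eqref{eq:flat} that
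\begin{equation}\label{eq:tau}
\E|\tau_{r-1}-1|\to0\qquad\text{whenever }r\leq l\text{ and }r/l\to1 .
\end{equation}
In particular, $\eta:=\Pr\{\tau_{l-1}<0.99\}\to0$.

For $1\leq r\leq l-1$, let $E_r$ be the event that
$|\tau_{r-1}-1|\leq0.01$ and $q_r>1/16$.
On $E_r$, inequality \eqref{eq:drop} gives $q_r\leq4$ and
$\tau_r<1.01-1/48<0.99$.
Because $\tau$ is nonincreasing, the events $E_r$ are disjoint, and each implies
$\tau_{l-1}<0.99$.
Thus $\sum_r\Pr(E_r)\leq\eta$.
Among the last $\lceil l\sqrt\eta\,\rceil+1$ values of $r\leq l-1$, choose one
with $\Pr(E_r)\leq\sqrt\eta/l$.
Then $r/l\to1$, and \eqref{eq:rate} and \eqref{eq:tau} give
\[
l\,\E\big[q_r\one_{\{q_r>1/16\}}\big]
\leq4\sqrt\eta+\frac1{1-\beta_0}\,
\E\big[\tau_{r-1}\one_{\{|\tau_{r-1}-1|>0.01\}}\big]=o(1).
\]
Given $L_r$, the pair $(a,j_r)$ is uniform on $([n]\setminus G_{L_r})\times L_r$.
So the left side of \eqref{eq:lind} equals
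$(n-rd)\,r\,\E[q_r\one_{\{q_r>1/16\}}]$, which is $o(n)$.
\halmos

\subsection{Quantized Norms}

\noindent\textbf{Proof of Lemma \ref{lem:ex}:}
For $p=1$, take $s=1$ and uniform signs, and use $(1-y)^2\leq1-y^2$ on $[0,1]$.
For the other values of $p$, let $p'$ be the conjugate exponent.

If $1<p<2$, rescale the norm so that $\B=\{v:\sum_a|v_a|^{p'}\leq d\}$, and
again take $s=1$ and uniform signs.
There is a constant $C_p$ such that
\[
(y-1)^2\leq C_p\Big(y^{p'}-1-\frac{p'}2(y^2-1)\Big)\qquad(y\geq0).
\]
Indeed, the expression in parentheses is positive for $y\neq1$, has a zero of
order exactly two at $y=1$, and grows faster than $y^2$.
Summing over $y=|v_a|$ proves (ii).

If $p>2$, rescale so that $\B=\{v:\nm v_{p'}\leq\sqrt d\}$.
Take $s=\sqrt d$, and let $\xi/s$ be a uniformly random signed coordinate
vector.
On $[0,1]$ we have $\min\{y,1-y\}^2\leq C_p(y^{p'}-y^2)$ for some $C_p$.
Summing over $y=|v_a|/s$ proves (ii).

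For the sparse group LASSO, take $s=1$ and uniform signs.
Every $v\in\B$ has the form $\mu y+(1-\mu)y'$ with $\nm y_\infty\leq1$ and
$|y'|^2\leq d$.
Hence $d-|v|^2\geq\mu(d-|y|^2)+\mu(1-\mu)|y-y'|^2$.
The left side of (ii) is at most $2(d-|y|^2)+2(1-\mu)^2|y-y'|^2$, and the claim
follows.
\halmos

\begin{lemma}\label{lem:rad}
Let $Z=\sum_bc_b\varepsilon_b$, where the $\varepsilon_b$ are independent
uniform signs.
Then
\[
\sum_{b:\,|c_b|\leq1/4}c_b^2\leq80\,\E\dist(Z,\{0,\pm1\})^2 .
\]
\end{lemma}

\noindent\textbf{Proof:}
Denote the left side by $\sigma^2$, and put $\Delta=\dist(Z,\{0,\pm1\})$.
If $\sigma>2$, then $|Z|\leq\Delta+1$ gives
$(\E\Delta^2)^{1/2}\geq\sigma-1\geq\sigma/2$.
Suppose $\sigma\leq2$.
Since $0\leq\cos y\leq e^{-y^2/2}$ for $|y|\leq\pi/2$,
\[
2\pi^2\,\E\Delta^2\geq1-\E\cos(2\pi Z)=1-\prod_b\cos(2\pi c_b)
\geq1-e^{-2\pi^2\sigma^2}\geq\frac{\sigma^2}4\big(1-e^{-8\pi^2}\big).
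\]
The last step uses concavity in $\sigma^2$.
Finally, $8\pi^2/(1-e^{-8\pi^2})<80$.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:gap}:}
If no such $c$ exists, there is a sequence of instances as in Lemma
\ref{lem:key}, all with $\kappa$-quantized inner norms.
Write $\hat z_a=\sum_{b\in G_L}R_{ab}\xi_b$, where $a$ and $b$ now index
individual coordinates.
Every $v_j$ lies in the dual ball.
So Definition \ref{def:quant}(ii) and \eqref{eq:close} give
\begin{equation}\label{eq:near}
\E\sum_{a\in[n]}\dist(\hat z_a,\{0,\pm s\})^2
\leq2\kappa\big(n-\E|v|^2\big)+2\,\E|v-\hat z|^2=o(n).
\end{equation}
Given $L$ and the support of $\xi$, the variable $\hat z_a/s$ is a sum of
independent signs with coefficients $R_{ab}\one_{\{\xi_b\neq0\}}$.
Apply Lemma \ref{lem:rad}, multiply by $s^2$, and use
$s^2\Pr\{\xi_b\neq0\}=1$.
Then \eqref{eq:near} yields
\[
\E\sum_{a\notin G_L}\sum_{b\in G_L}R_{ab}^2\one_{\{|R_{ab}|\leq1/4\}}=o(n).
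\]
If $|R_{ab}|>1/4$ and $b\in G_j$, then $q_{aj}>1/16$.
By \eqref{eq:lind}, these entries also contribute $o(n)$.
Hence $\E|\hat z_{L^c}|^2=o(n)$, and \eqref{eq:close} gives
$\E|v_{L^c}|^2=o(n)$.
But $|v_L|^2\leq k\leq\beta_0n$, so $\E|v|^2\leq(\beta_0+o(1))n$.
This contradicts \eqref{eq:close}.
\halmos

\subsection{The Case of Mostly Active Groups}

We use two published facts.
First, by a theorem of Lewis \cite{Lew}, every $\nu$-dimensional subspace of
$\R^n$ is the range of a matrix $U\in\R^{n\times\nu}$ whose nonzero rows $u_a$
satisfy $\sum_au_au_a^T/|u_a|=I$.
Second, a sum of independent centered variables $X_b$ with total variance one
is within $L^1$-Wasserstein distance $\sum_b\E|X_b|^3$ of a standard Gaussian
\cite{Gol}.
For independent uniform signs, this implies
\begin{equation}\label{eq:be}
\E\Big|\sum_bc_b\varepsilon_b\Big|
\leq\sqrt{2/\pi}\,\Big(\sum_bc_b^2\Big)^{1/2}+\max_b|c_b| .
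\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:dense}:}
Fix $A$ as in Section \ref{ssec:cert}, and put $L=L_l$ and $\epsilon=1-\beta$.
Let $\nu\geq n-m$ be the dimension of the null space, which we may assume is
positive.
Choose $U$ as above for the null space, and put $w_a=|u_a|$.
Taking traces gives $\sum_aw_a=\nu$.

For $J\subseteq[n]$, put $S_J=\sum_{b\in J}w_b^2$, and write $S=S_{[n]}$.
Define
\[
h=U\sum_{b\in G_L\cap J}\xi_bu_b,\qquad X=\ip{\xi_L}h .
\]
A certificate is orthogonal to $h$, so $X\leq\nm{h_{L^c}}_1$ whenever a
certificate exists.
We have $\E X=\beta S_J$.
The inequality $\E|\sum_b\varepsilon_bu_b|^4\leq3(\sum_b|u_b|^2)^2$ and
Schwarz' inequality give $\E X^2\leq3SS_J$.
Therefore
\begin{equation}\label{eq:dense}
\beta S_J-\sqrt{3\theta SS_J}\leq\E\nm{h_{L^c}}_1 .
\end{equation}
Given $L$, the entry $h_a$ is a weighted sum of independent signs, with
variance at most $\sigma_a^2=\sum_{b\in J}\ip{u_a}{u_b}^2$.
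Each $a$ lies outside $G_L$ with probability $\epsilon$.
Moreover, summing over the nonzero rows,
\[
\sum_a\sigma_a\leq\Big(\sum_aw_a\Big)^{1/2}
\Big(\sum_a\frac{\sigma_a^2}{w_a}\Big)^{1/2}=\sqrt{\nu S_J}.
\]

First take $J=[n]$.
Then \eqref{eq:dense} gives $(\beta-\sqrt{3\theta})S\leq\epsilon\sqrt{\nu S}$,
and hence $S\leq4\epsilon^2\nu$.

Next take $J=\{b:w_b\leq\epsilon^{3/2}\}$.
The coefficients of $h_a$ are then at most $\epsilon^{3/2}w_a$ in absolute value.
By \eqref{eq:be},
\[
\E\nm{h_{L^c}}_1\leq\epsilon\big(\sqrt{2\nu S_J/\pi}+\epsilon^{3/2}\nu\big).
\]
Put $y=\epsilon^{-1}\sqrt{S_J/\nu}$, and divide \eqref{eq:dense} by
$\epsilon^2\nu$.
This gives $\beta y^2\leq(\sqrt{2/\pi}+2\sqrt{3\theta})y+\sqrt\epsilon$, so
that $y^2\leq2/\pi+O(\sqrt\theta+\sqrt\epsilon)$.
On the other hand,
$\sum_{b\notin J}w_b\leq\epsilon^{-3/2}S\leq4\sqrt\epsilon\,\nu$.
Schwarz' inequality then gives $S_J\geq(1-4\sqrt\epsilon)^2\nu^2/n$.
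Thus $\nu\leq(1-4\sqrt\epsilon)^{-2}y^2\epsilon^2n$, which proves the theorem.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor}:}
Choose $\epsilon_0\leq0.01$ with $2/\pi+2C\sqrt{\epsilon_0}\leq0.9$.
If $\theta\leq\epsilon_0$ and $1-\beta\leq\epsilon_0$, then Theorem
\ref{thm:dense} gives $m\geq M+0.1\,n(1-\beta)^2$.
For smaller $\beta$, apply Theorem \ref{thm:gap} with $\kappa=1$ and
$\beta_0=1-\epsilon_0$, and use $M\geq k$.
\halmos

\subsection{Group Robust Null Space Property}

\begin{lemma}\label{lem:mean}
Let $\mu_l$ be the supremum of $\E|X_1+\cdots+X_l|$ over independent,
identically distributed, symmetric variables of unit variance.
For $l\geq2$,
\[
(l/\mu_l)^2\geq\max\Big\{1.1\,l,\ \frac\pi2\Big(l-\frac54\Big)\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof:}
We use the Fourier formula for the first absolute moment, as in \cite{Haa}.
The characteristic function $\phi$ of $X_1$ is real and satisfies
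$\phi(y)\geq1-y^2/2$.
For even $l$, therefore,
\[
\E\Big|\sum_iX_i\Big|=\frac2\pi\int_0^\infty\frac{1-\phi(y)^l}{y^2}\,dy
\leq\frac2\pi\int_0^\infty\frac{1-(1-y^2/2)_+^l}{y^2}\,dy
=\sqrt{\frac2\pi}\,\frac{l\,\Gamma(l)}{\Gamma(l+1/2)} ,
\]
where the last step is an integration by parts followed by a beta integral.
The sequence $\Gamma(l+\frac12)^2/[\Gamma(l)^2(l-\frac14)]$ tends to one.
It is decreasing, since the ratio of consecutive terms is
$1-1/[16l^2(l+\frac34)]$.
Hence $(l/\mu_l)^2\geq\frac\pi2(l-\frac14)$ for even $l$.

For odd $l$, Jensen's inequality gives $\mu_l\leq\mu_{l+1}$, so
\[
(l/\mu_l)^2\geq\frac\pi2\,\frac{l^2(l+3/4)}{(l+1)^2}
\geq\frac\pi2\Big(l-\frac54\Big).
\]
For $l=2,3,4$ the sharper of these bounds exceed $2.74$, $3.31$ and $5.89$
respectively.
For $l\geq5$ we have $\frac\pi2(l-\frac54)\geq1.1\,l$.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:nsp}:}
We may assume that $A$ has rank $m<n$.
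Use the coordinates \eqref{eq:john}, and let $Q$ be the orthogonal projection
onto the null space.
Draw $l$ groups uniformly and independently, \emph{with replacement}.
For each draw $j$, place a fresh copy of $\xi_j$ on $G_j$.
Let $y$ be the sum of these $l$ vectors, and let $y'$ be the sum over only the
first draw of each group.
Let $L$ be the set of groups drawn, and put $h=Qy$.

Each group belongs to $L$ with probability $\alpha=1-(1-1/g)^l$.
Since $y'_j\in\B_j$ for all $j$,
\begin{equation}\label{eq:test}
\alpha(n-m)=\E\ip{y'}h\leq\E\nm{h_L}\leq\rho\,\E\nm{h_{L^c}} .
\end{equation}
Condition on $i\notin L$, and let $a\in G_i$.
Then $h_a$ is a sum of $l$ independent, identically distributed, symmetric
variables, each of variance
\[
\sigma_a^2=\frac1{g-1}\sum_{b\notin G_i}Q_{ab}^2
\leq\frac{Q_{aa}-Q_{aa}^2}{g-1}.
\]
Since $\sum_aQ_{aa}=n-m$, we get $n\sum_a\sigma_a^2\leq m(n-m)/(g-1)$.
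For a general norm, \eqref{eq:john} gives $\nm{h_i}_{(i)}\leq\sqrt d\,|h_i|$.
For the $\ell_1$-norm, the conditional mean of $|h_a|$ is at most
$\mu_l\sigma_a$.
By Schwarz' inequality,
\[
\E\nm{h_{L^c}}\leq(1-\alpha)\,\mu\sqrt{\frac{m(n-m)}{g-1}},
\]
with $\mu=\sqrt l$ in the first case and $\mu=\mu_l$ in the second.
Bernoulli's inequality gives $\alpha/(1-\alpha)\geq l/(g-1)$.
So \eqref{eq:test} implies $(l/\mu)^2(n-m)\leq\rho^2(g-1)m$.
With Lemma \ref{lem:mean}, this proves both lower bounds.

To see that $\pi/2$ is best possible, put $\nu=n-m$, and let $l\to\infty$ with
$k\ln(en/k)=o(\nu)$ and $\nu=o(n)$.
Let the null space of $A$ be the range of an $n\times\nu$ standard Gaussian
matrix $\Phi$.
By symmetrization and contraction,
\[
\E\sup_{|y|=1}\big|\nm{\Phi y}_1-n\sqrt{2/\pi}\,\big|\leq4\sqrt{n\nu}=o(n).
\]
There are at most $(2en/k)^k$ vectors $e\in\{0,\pm1\}^n$ with $k$ nonzero
entries.
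By Gaussian concentration, with probability tending to one they all satisfy
$|\Phi^Te|\leq(1+o(1))\sqrt{k\nu}$.
Hence $A$ has a null space constant $\rho$ for the $\ell_1$-norm with
$\rho^2=(\pi/2+o(1))k\nu/n^2$.
For this matrix, \eqref{eq:welch} forces $\lambda\leq(\pi/2+o(1))l$.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:tie}:}
Index the rows by $\Z_r^g$, so that $m=r^g=r^2d$.
Let $H_j=\{\omega\in\Z_r^g:\omega_j=0\}$.
Let $f_j\in H_j$ have all its other coordinates equal to one.
The cosets of the subgroup generated by $f_j$ divide $H_j$ into $d$ lines of
$r$ points each.
The columns in group $j$ are the indicator vectors of these lines.

Each point of $H_j$ lies on exactly one line of group $j$.
Each line of a group $i\neq j$ meets $H_j$ exactly once, because $\omega_j$
takes every value along it.
For each $\omega\in H_j$, solve the equation defining $(Ah)_\omega$ for the
single entry of $h_j$ that occurs in it.
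Taking absolute values and summing over $\omega\in H_j$ gives \eqref{eq:tie}.
The last assertion is \eqref{eq:welch} with $\lambda=1$ and $\rho=1/r$.
\halmos

\subsection{Sample Complexity Estimates for Gaussian Matrices}\label{ssec:gauss}

\noindent\textbf{Proof of Proposition \ref{prop:gauss}:}
Let $\zeta$ be a standard Gaussian vector in $\R^n$.
For a subset $\mathcal T$ of the unit sphere, put
$w=\E\sup_{h\in\mathcal T}\ip\zeta h$.
By Gordon's theorem \cite[Theorem 9.21]{FR}, the null space of $A$ misses
$\mathcal T$ with probability at least $1-\theta$ if $\sqrt m\geq w+u$.
If $\mathcal T$ is the set of descent directions of the norm at $x$, then
$w^2\leq\E\dist(\zeta,\alpha\,\partial\nm x)^2$ for every $\alpha\geq0$; see
\cite{CRPW}.

Put $\delta=\sqrt{2\Lambda/d}$ and $Z_j=(|\zeta_j|-(1+\delta)\sqrt d)_+$.
Gaussian concentration gives $\sum_j\E Z_j^2\leq2ge^{-\Lambda}\leq l$.
For (a), take $\alpha=(1-\beta+\delta)\sqrt d$.
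On an inactive group the distance to the scaled subdifferential is at most
$\beta\sqrt d+Z_j$.
Minkowski's inequality gives
\[
w\leq\big(k+k(1-\beta)^2+(n-k)\beta^2\big)^{1/2}+\delta\sqrt k+\sqrt l
\leq\sqrt M+3\sqrt{l\Lambda}.
\]
For (b), take $\alpha=(1-\beta)\sqrt{2/\pi}$.
Then
\[
w^2\leq k(1+\alpha^2)+(n-k)\big(1-2\alpha\sqrt{2/\pi}+\alpha^2\big)
=n-\frac2\pi\frac{(n-k)^2}n .
\]
For (c), fix $L$ with $|L|=l$.
A unit vector with $\nm{h_L}\geq\rho\nm{h_{L^c}}$ satisfies
$\nm{h_{L^c}}\leq\sqrt l/\rho$.
So the set of these vectors has
$w\leq\sqrt k+(1+\delta)\sqrt k/\rho+\sqrt l$.
A union bound over the at most $e^{l\Lambda}$ sets $L$ adds $\sqrt{2l\Lambda}$
to the required value of $\sqrt m$.
\halmos

\section{Conclusions}

We have compared convex relaxations of group sparsity when each may choose its
own measurement matrix.
For the recovery of a single vector with many long active groups, the Group
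LASSO with a Gaussian matrix is optimal to leading order, and no design lets
basis pursuit match it.
The loss is described by the sharp constant $\pi/2$ when most groups are
active, and the same constant appears in the lower bound for the GRNSP.

Two questions remain open.
First, the proof of Theorem \ref{thm:gap} is by contradiction and gives no
useful value of $c$; we have found the true gap only as $k/n\to1$.
Second, for the simultaneous recovery of all group sparse vectors, Theorem
\ref{thm:nsp} separates the two decoders only when $\rho<\sqrt{\pi/2}-1$.
We do not know whether the separation persists up to $\rho=1$.

\end{document}
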